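# A Short Proof of the Regret Bound for Clustering Based Online Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender system must learn which items suit which contexts from the payoffs of its own recommendations. The One-Layer Clustering Recommendation (OLCR) algorithm of Song, Tekin and van der Schaar does this by averaging payoffs over a ball around the current context. Its analysis has two difficulties: the ball changes in every period, and the payoffs in it were collected adaptively. We give a short, self-contained proof of their regret bound, with the original constants, for all parameter values and all horizons. A greedy deletion argument counts the exploration periods. Jensen's inequality bounds the expected loss of an exploitation period directly. The proof uses no partition of the context space, no confidence intervals, and no distinction between near-optimal and suboptimal clusters.

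*Index terms*: Recommender systems; contextual bandits; nearest neighbors; regret analysis.

## 1. INTRODUCTION

Online services choose among many items for users who arrive with many different contexts. Since the same item and context rarely occur together twice, a learning algorithm has to pool its observations. The OLCR algorithm [1] pools items into clusters, and pools contexts over an *active ball* that holds the nearest past arrivals. It explores when some cluster has few samples in that ball, and otherwise exploits the cluster with the best average. Theorem 1 of [1] bounds its regret explicitly.

One line of related work fixes a partition of the context space. For example, Tekin and van der Schaar [3] apply an exploration threshold in each of a set of hypercubes. They bound separately the losses from exploration, from suboptimal selections and from near-optimal selections. With fixed cells, each cell has its own counters, so explorations are easy to count. OLCR has no such counters.

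A second line combines nearest neighbors with upper confidence bounds (UCB). Guan and Jiang [4] rely on a uniform convergence theorem for nearest neighbor regression. Reeve, Mellor and Brown [5] use nested partitions, together with concentration over all arms and neighborhood sizes. These works obtain better rates, but for other algorithms, and their theorems do not cover OLCR.

In this paper, we prove Theorem 1 of [1] from two short lemmas. Three choices keep the argument simple. Firstly, all explorations up to the horizon are counted at a single radius, so the shrinking of the active ball is never tracked. Secondly, we condition on the contexts, which fixes the active ball and lets one exponential moment handle the adaptive sampling. Thirdly, the exploitation loss is bounded in expectation, so there are no payoff failure events to define and sum. Table I summarizes the comparison.

**Table I. Tools used in related regret analyses**

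| | Algorithm | Partition of contexts | Control of payoff noise |
|---|---|---|---|
| [3] | Thresholds in fixed cells | Hypercubes | Tail bounds, arms split by gap |
| [4] | Nearest neighbor UCB | None | Uniform regression theorem |
| [5] | Nearest neighbor UCB | Nested partitions | Simultaneous confidence bounds |
| This paper | OLCR | None | Exponential moment and Jensen's inequality |

The original proof is deferred in [1] to an online appendix [2]. That appendix was not available to us, so we cannot compare the two proofs line by line, and we know of no other proof of the theorem. The form of the bound suggests that [2] uses the three-way split of [3] and a packing argument. We claim no novelty for the use of packing.

Our other ingredients also have precedents. Counting selections in a region by looking at the latest one is the idea behind the key counting lemma of [5]. Greedy deletion is the usual way to find a large independent set in a sparse graph. Our use of Jensen's inequality adapts the standard maximal inequality [6, Sec. 2.5] to random sample sizes; see [7] for general bounds on the expected error of adaptively sampled means.

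## 2. SYSTEM MODEL

### 2.1. Recommender System

We use the model of [1], writing $d$ and $L$ for its $d_C$ and $L_C$. The contexts $x_1,x_2,\dots$ are i.i.d. in $\mathcal X=[0,1]^d$, with a density $f$ satisfying $0<f_{\min}\le f\le f_{\max}$. Recommending item $i$ in context $x$ produces a fresh random payoff in $[0,1]$ with mean $\mu_{i,x}$.

**Assumption 1 (Lipschitz payoffs):** $|\mu_{i,x}-\mu_{i,x'}|\le L\|x-x'\|$ for all $i,x,x'$.

Balls are closed, $D$ is the diameter of $\mathcal X$, and $C_d=\pi^{d/2}/\Gamma(d/2+1)$ is the volume of the Euclidean unit ball. The proof applies to any other norm if $C_d$ is read as the volume of that norm's unit ball.

A set is *$\delta$-separated* if its pairwise distances exceed $\delta$. Every such subset of $\mathcal X$ extends to a maximal one, and the balls of radius $\delta$ centered on a maximal one cover $\mathcal X$. By the definition of the *covering constant* $c_d$ in [1], therefore,

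$$\text{every $\delta$-separated subset of $\mathcal X$ has at most } c_d\delta^{-d}\text{ points}\qquad(0<\delta<D). \tag{1}$$

### 2.2. Item Clusters

One layer of the item cluster tree divides the items into $K$ clusters. In period $t$ the system selects a cluster $k_t$, recommends a uniformly random item from it, and observes the payoff $r_t$. The mean payoff $\mu_{k,x}$ of cluster $k$ is an average of item means, so it is also $L$-Lipschitz in $x$. No other property of the tree is needed.

Future contexts are independent of everything that has happened so far. Hence, given the whole context sequence, the selections $k_1,\dots,k_t$ and the payoffs $r_1,\dots,r_{t-1}$, the payoff $r_t$ has mean $\mu_{k_t,x_t}$.

### 2.3. Problem Formulation

The loss in period $t$ and the (expected) regret up to time $T$ are

$$\Delta_t=\max_k\mu_{k,x_t}-\mu_{k_t,x_t}\in[0,1],\qquad R(T)=\sum_{t=1}^T E[\Delta_t].$$

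## 3. RECOMMENDATION ALGORITHM AND REGRET BOUND

The parameters of OLCR are $0<\beta<\alpha\le1$ and $A>0$, and its exploration threshold is

$$\theta_t=At^\beta\ln t^\alpha=A\alpha t^\beta\ln t .$$

Table II describes one period. If fewer than $\lfloor t^\alpha\rfloor$ contexts have arrived, which happens only when $t=1$ or $\alpha=1$, all of them are used, and $\rho_1=0$. Ties between clusters may be broken by any rule that does not look into the future.

**Table II. Period $t$ of the OLCR algorithm [1]**

| Step | Action |
|---|---|
| 1 | Let the active ball $B(x_t,\rho_t)$ be the smallest ball centered at $x_t$ that holds $\lfloor t^\alpha\rfloor$ earlier contexts. |
| 2 | For each $k$, let $N_k(t)$ count the periods $s<t$ with $k_s=k$ and $x_s\in B(x_t,\rho_t)$. Let $\bar r_k(t)$ be their average payoff. |
| 3 | *Exploration:* if some $k$ has $N_k(t)\le\theta_t$, select such a $k$. |
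| 4 | *Exploitation:* otherwise, select a $k$ that maximizes $\bar r_k(t)$. |

**Theorem 1 (Song, Tekin and van der Schaar [1]):** Let $C=1+2KA\alpha f_{\max}c_dC_d$, and let $C_0$ satisfy $E[\rho_t]\le C_0t^{-(1-\alpha)/d}$ for all $t$. For every $T\ge1$, the regret of OLCR satisfies

$$R(T)\le CT^{1-(\alpha-\beta)}\ln T+\frac{\pi^2}{3}(K-1)+\frac{2T^{1-\beta/2}}{\sqrt{A\alpha}\,(1-\beta/2)}+\frac{2LC_0d\,T^{(d-1+\alpha)/d}}{d-1+\alpha}. \tag{2}$$

In [1], the Lipschitz constant in the last term is printed as $L_1$, a symbol not defined there. We read it as the constant of Assumption 1.

## 4. PROPOSED PROOF

The regret is zero when $K=1$, so we assume $K\ge2$. Besides the inequalities of Markov and Jensen, we use only Hoeffding's lemma [8]: for a random variable $Y\in[0,1]$ and any real $\lambda$,

$$E\big[e^{\lambda(Y-E[Y])-\lambda^2/8}\big]\le1. \tag{3}$$

### 4.1. Exploration Phase

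**Lemma 1:** Let $M=2f_{\max}c_dC_dT^{1-\alpha}$. The expected number $Q$ of exploration periods up to time $T$ satisfies $Q\le KM(\theta_T+4)$.

*Proof:* Put $p=T^{\alpha-1}/2$ and define $\delta$ by $f_{\max}C_d\delta^d=p$. Every ball of radius $\delta$ has probability at most $p<1$, so $\delta<D$. By (1), a $\delta$-separated set has at most $c_d\delta^{-d}=M$ points. The balls of radius $\delta$ around a maximal such set cover $\mathcal X$, so $Mp\ge1$.

Let $Z_t$ be the number of earlier contexts within distance $\delta$ of $x_t$. Call period $t\le T$ *crowded* if $Z_t\ge\lfloor t^\alpha\rfloor$. In an uncrowded period, all of these $Z_t$ contexts lie in the active ball.

*Uncrowded periods.* Fix $k$ and list the uncrowded periods in which $k$ is explored. Mark the latest period $t$ on the list, and delete it together with every listed $s<t$ such that $\|x_s-x_t\|\le\delta$. Each such $s$ is counted in $N_k(t)$, and $N_k(t)\le\theta_t\le\theta_T$. So this step deletes at most $\theta_T+1$ periods. Repeat until the list is empty. The marked contexts are $\delta$-separated, so there are at most $M$ steps. Over all $k$, there are thus at most $KM(\theta_T+1)$ uncrowded exploration periods.

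*Crowded periods.* Given $x_t$, the count $Z_t$ is binomial with $t-1$ trials and success probability at most $p$. Hence $E[2^{Z_t}]\le(1+p)^{t-1}\le e^{pt}$. Also $\lfloor t^\alpha\rfloor\ge tT^{\alpha-1}-1=2pt-1$. By Markov's inequality, the expected number of crowded periods is at most

$$\sum_{t=1}^T\frac{e^{pt}}{2^{2pt-1}}\le2\int_0^\infty(e/4)^{pt}\,dt=\frac{2}{p(\ln4-1)}\le\frac6p\le6M\le3KM .$$

Adding the two counts proves the lemma. ∎

### 4.2. Exploitation Phase

**Lemma 2:** For every $t\ge2$,

$$E\big[\Delta_t\,\mathbf 1\{t\text{ is an exploitation period}\}\big]\le2L\,E[\rho_t]+\sqrt{\ln(2K)/\theta_t}\,.$$

*Proof:* Condition throughout on the context sequence. This fixes $\rho_t$, the set $J=\{s<t:x_s\in B(x_t,\rho_t)\}$, and a best cluster $k^*$ for $x_t$. Write $N_k=N_k(t)$. Let $\sigma_{k^*}=-1$ and $\sigma_k=1$ for $k\ne k^*$. For $\lambda>0$, define

$$S_k=\sum_{s\in J:\,k_s=k}(r_s-\mu_{k,x_s}),\qquad W_k=\exp\big(\sigma_k\lambda S_k-\lambda^2N_k/8\big).$$

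Then $W_k$ is the product over $s\in J$ of the factors

$$\exp\Big(\mathbf 1\{k_s=k\}\big[\sigma_k\lambda(r_s-\mu_{k,x_s})-\lambda^2/8\big]\Big).$$

Given $k_1,\dots,k_s$ and $r_1,\dots,r_{s-1}$, the factors before $s$ are determined, and the factor for $s$ has mean at most 1 by (3). Removing the factors from last to first gives $E[W_k]\le1$.

Suppose period $t$ exploits a cluster $k\ne k^*$. Every cluster $j$ then has $N_j>\theta_t>0$, and the Lipschitz condition gives

$$\big|\bar r_j(t)-\mu_{j,x_t}-S_j/N_j\big|\le L\rho_t .$$

Since $\bar r_k(t)\ge\bar r_{k^*}(t)$,

$$\begin{aligned}
\Delta_t&\le2L\rho_t+\frac{S_k}{N_k}-\frac{S_{k^*}}{N_{k^*}}
=2L\rho_t+\frac\lambda4+\frac{\ln W_k}{\lambda N_k}+\frac{\ln W_{k^*}}{\lambda N_{k^*}}\\
&\le2L\rho_t+\frac\lambda4+\frac{\ln\big(1+\sum_{j\ne k^*}W_j\big)+\ln(1+W_{k^*})}{\lambda\theta_t}.
\end{aligned}$$

The last expression is always nonnegative, so it bounds $\Delta_t\mathbf 1\{t\text{ is an exploitation period}\}$ on every outcome. By Jensen's inequality, its conditional mean is at most

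$$2L\rho_t+\frac\lambda4+\frac{\ln K+\ln2}{\lambda\theta_t}.$$

Take $\lambda=2\sqrt{\ln(2K)/\theta_t}$ and average over the contexts. ∎

### 4.3. Proof of Theorem 1

The periods $t<2K$ lose at most $2K-1\le3(K-1)\le\frac{\pi^2}{3}(K-1)$ in total. This proves (2) for $T<2K$, so let $T\ge2K\ge4$.

Lemma 1, the trivial bound $Q\le T$, and $\theta_T+4\ge4\sqrt{\theta_T}$ give

$$Q=\frac{\theta_T}{\theta_T+4}\,Q+\frac{4}{\theta_T+4}\,Q\le KM\theta_T+\frac{T}{\sqrt{\theta_T}} .$$

Each exploration period loses at most 1. Applying Lemma 2 to the periods $t\ge2K$, we obtain

$$R(T)\le KM\theta_T+\frac{\pi^2}{3}(K-1)+\left[\frac{T}{\sqrt{\theta_T}}+\sum_{t=2K}^T\sqrt{\frac{\ln(2K)}{\theta_t}}\right]+2LC_0\sum_{t=1}^Tt^{-(1-\alpha)/d}. \tag{4}$$

We compare (4) with (2) term by term, using $\sum_{t=1}^Tt^{-\gamma}\le T^{1-\gamma}/(1-\gamma)$ for $0\le\gamma<1$. The first term equals $(C-1)T^{1-(\alpha-\beta)}\ln T$, and the second terms agree. Since $\ln T\ge1$, and $\ln(2K)\le\ln t$ for $t\ge2K$, the bracket is at most

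$$\frac{1}{\sqrt{A\alpha}}\Big(T^{1-\beta/2}+\sum_{t=1}^Tt^{-\beta/2}\Big)\le\frac{2T^{1-\beta/2}}{\sqrt{A\alpha}\,(1-\beta/2)} .$$

Taking $\gamma=(1-\alpha)/d$ bounds the last term of (4) by the last term of (2). ∎

**Remark (existence of $C_0$):** Theorem 1 takes $C_0$ as given. A classical symmetry argument (see [9] for background) shows that $C_0=Df_{\min}^{-1/d}$ always works. Let $t\ge2$ and $m=\min(\lfloor t^\alpha\rfloor,t-1)$, and draw one more independent context $x'$. Almost surely, $x'$ falls in the active ball exactly when it is one of the $m$ points nearest to $x_t$ among $x_1,\dots,x_{t-1},x'$. By symmetry, this has probability $m/t\le t^{\alpha-1}$. The active ball contains the set $x_t+(\rho_t/D)(\mathcal X-x_t)\subseteq\mathcal X$, whose volume is $(\rho_t/D)^d$. Hence $f_{\min}E[(\rho_t/D)^d]\le t^{\alpha-1}$, and Jensen's inequality gives the claim.

## 5. CONCLUSIONS

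We have derived the OLCR regret bound from one greedy count and one expectation bound. The proof covers the full parameter range of [1], and it shows that $C$ can be replaced by $C-1$. The derivation of (4) uses only that the threshold is nonnegative, nondecreasing, and positive for $t\ge2$. The logarithm in the threshold can therefore be dropped: with $\alpha=3/(d+3)$ and $\theta_t=t^{2/(d+3)}$, inequality (4) gives $R(T)=O(T^{(d+2)/(d+3)})$.
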